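\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Root-exponentially convergent inner approximations of the region of attraction for polynomial dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones showed that the finite-time region of attraction (ROA) of a state-constrained polynomial system can be approximated from inside by a sublevel set of one polynomial, certified by a linear matrix inequality (LMI), with a volume error tending to zero as the order $k$ of the LMI grows. We show that the same LMI constraints, with the cost function replaced by linear inequalities, yield the error $O(e^{-\kappa\sqrt k})$ for some $\kappa>0$. No smoothness or transversality assumption is needed. For a fixed system with rational data, such an approximation can be computed in time polynomial in $k$. The exponent $1/2$ is the largest one valid in all dimensions: for every $\beta>1/2$ there is a quadratic system for which every polynomial sublevel set of large degree $k$, certified or not, has a volume error of at least $\exp(-k^\beta)$.
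\end{abstract}

\section{Introduction}

For a dynamical system with state constraints, the region of attraction (ROA) of a target set collects the initial states whose trajectories respect the constraints up to a prescribed time and lie in the target at that time. An inner approximation of the ROA is a guarantee of safe operation, and one would like it to be accurate, simple and easy to verify.

Building on the outer approximations of \cite{hk}, Korda, Henrion and Jones \cite{khj} introduced a hierarchy of linear matrix inequality (LMI) problems that produces subsets $X_{0k}$ of the ROA $X_0$, each a sublevel set of one polynomial of degree $2k$. Their main result \cite[Theorem~6]{khj} is that the volume $\lambda(X_0\setminus X_{0k})$ tends to zero, with no rate. Inner approximations were later developed for uncertain systems \cite{xue} and for infinite horizons \cite{oustry,jones}. Rates for the related hierarchies of optimal control and volume computation were first of order $1/\log\log k$ \cite{rateocp,ratevol} and then algebraic \cite{stl}. These analyses rest on degree bounds in Putinar's Positivstellensatz. The optimal such bounds were recently found \cite{optimal,zhao}, and they are algebraic in the positivity margin. The degree bound of \cite{urysohn} for separating two semialgebraic sets by a polynomial is likewise algebraic in their distance. We know of no faster than algebraic rate for certified inner approximations in the setting of \cite{khj}.

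In this paper we show that the LMI constraints of \cite{khj} allow for
\[
\lambda(X_0\setminus X_{0k})\le C e^{-\kappa\sqrt k}
\]
for every system considered there (Theorems~\ref{thm:degree} and~\ref{thm:rate}). The ROA may have corners and cusps, and trajectories may touch the boundary of the constraint set to any order, run inside that boundary, or blow up after crossing it. We also show that the exponent $1/2$ cannot be improved uniformly in the dimension by any method that returns a polynomial sublevel set (Theorem~\ref{thm:lower}).

What we change is the rule that selects a feasible point. The cost in \cite{khj} amounts to the $L^1$ distance to a discontinuous indicator function, which decays no faster than $1/k$ already for an interval. We make no claim about the minimizers of that cost. We require instead that the certificate be negative at initial states which succeed with a given margin. The problem remains convex, and it can be solved in time polynomial in $k$ (Theorem~\ref{thm:time}).

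The main idea is to approximate only the \emph{sign} of the margin, by a first integral of the flow. The sign is produced by Newman's rational functions \cite{newman}, combined as in the work of Beigel, Reingold and Spielman \cite{brs} on intersections of halfspaces. The closest work in technique is that of Zhao and Gan \cite{zhao}. In static polynomial optimization, they combine Newman's functions with Stengle's Positivstellensatz to obtain analytic sums of squares of size $\exp(O(\log^2(1/\eps)))$, which they then truncate. Our problem has two further difficulties. The denominators in Stengle's theorem depend on time, and this dependence has to be removed at no cost in the rate; we do so by Weierstrass preparation and a determinant argument. Moreover, preparation fails along trajectories contained in the boundary, which we handle by lifting the system to the Lie derivatives of the constraint. The lower bound combines a theorem of Sherstov \cite{sherstov} with an estimate for exponential sums.

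\section{Problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t)),\qquad t\in[0,T],
\end{equation}
where $T>0$ and $f\in\R[t,x]^n$. The constraint set and the target set are
\[
X:=\{x\in\R^n : g_i(x)>0,\ i=1,\dots,n_X\},\qquad X_T:=\{x\in X : g_T(x)>0\},
\]
with $g_i,g_T\in\R[x]$. We put $\bar X:=\{x : g_i(x)\ge0\ \forall i\}$ and $g_X:=g_1\cdots g_{n_X}$.

The quadratic module generated by polynomials $p_1,p_2,\dots$ consists of the sums $\sigma_0+\sum_i\sigma_ip_i$ in which every $\sigma_i$ is a sum of squares. Their preordering is the quadratic module generated by all their products. Let $Q^0\subset\R[x]$ be the quadratic module generated by the $g_i$. Adding the generator $-g_T$ gives $Q^T\subset\R[x]$, and adding instead $t(T-t)$ gives $Q\subset\R[t,x]$. Our only assumption\footnote{In the setting of \cite{khj}, where $n_X=1$ and $\bar X$ is compact, it holds automatically by Schm\"udgen's theorem \cite{schmudgen}. For any bounded $X$ it can be enforced by appending a redundant ball constraint.} is that $R^2-|x|^2\in Q^0$ for some integer $R>0$.

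\subsection{Region of attraction (ROA)}

Let $\varphi(t,z)$ be the solution of (\ref{sys}) with $\varphi(0,z)=z$, and let $\Omega$ be the open set of those $z$ for which it exists on $[0,T]$. The map $\varphi$ is real analytic near $[0,T]\times\Omega$. The \emph{margin} of $z\in\Omega$ is
\[
\rho(z):=\min\Big\{g_T(\varphi(T,z)),\ \min_{i}\min_{t\in[0,T]}g_i(\varphi(t,z))\Big\}.
\]
The ROA and its tightened versions are
\[
X_0:=\{z\in\Omega:\rho(z)>0\},\qquad X_0^\eps:=\{z\in\Omega:\rho(z)\ge\eps\}.
\]
We disregard the trivial case $X_0=\emptyset$. The set $K:=\{z\in\Omega:\rho(z)\ge0\}$ is compact, by the Arzel\`a--Ascoli theorem applied to trajectories in $\bar X$.

Throughout, $\lambda$ is the Lebesgue measure. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend only on the system or on the fixed data of the statement at hand.

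\begin{lemma}\label{lem:layer}
Every point of $X_0\setminus X_0^\eps$ lies within distance $C\eps^\kappa$ of $\partial X_0$. The points of $X_0$ within distance $r$ of $\partial X_0$ form a set of volume at most $Cr$.
\end{lemma}
\begin{proof}
The {\L}ojasiewicz inequality \cite[Theorem~6.4]{bm} states that if $h_1,h_2$ are continuous subanalytic functions on a compact subanalytic set and $h_1^{-1}(0)\subset h_2^{-1}(0)$, then $|h_2|\le C|h_1|^\kappa$. The function $\rho$ is continuous and subanalytic, being a minimum of analytic functions over a compact interval and finitely many indices. The first claim follows by taking $h_1=\rho$ and $h_2=\dist(\cdot,\partial X_0)$ on the closure of $X_0$.

The set $\partial X_0$ is compact, subanalytic and nowhere dense. By the uniformization theorem \cite[Theorem~0.1]{bm} it is the analytic image of a compact manifold of dimension at most $n-1$. For $r\le1$ it is therefore covered by $O(r^{1-n})$ balls of radius $r$, which gives the second claim.
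\end{proof}

\subsection{Certified inner approximations}

Write $\cL v:=\partial_tv+f\cdot\nabla_xv$. Let $\cC_k$ be the cone of polynomials $v(t,x)$ of degree at most $2k$ such that
\begin{equation}\label{cone}
-\cL v\in Q,\qquad v\in Q+g_X\R[t,x],\qquad v(T,\cdot)\in Q^T,
\end{equation}
with representations of \emph{order} $k$, meaning that every term has degree at most $2k$. Membership in $\cC_k$ is an LMI in the coefficients and the Gram matrices of the sums of squares. The following fact is essentially \cite[Lemma~1]{khj}.

\begin{lemma}\label{lem:sound}
If $v\in\cC_k$, then $\{x\in X: v(0,x)<0\}\subset X_0$.
\end{lemma}
\begin{proof}
Along a trajectory starting in this set, $v$ does not increase while the state is in $\bar X$, so it stays negative. At a first exit from $X$ we would have $g_X=0$ and hence $v\ge0$. So the trajectory stays in $X$ up to time $T$, and $v(T,x(T))<0$ forces $g_T(x(T))>0$.
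\end{proof}

For $n_X=1$, conditions (\ref{cone}) are the constraints on $v$ in the dual LMI problem \cite[(10)]{khj}.\footnote{The multipliers in the boundary constraint of that problem are understood as polynomials in $(t,x)$, as duality with \cite[(9)]{khj} requires.} That problem has a second variable $w$, with $w\in Q^0$ and $w-v(0,\cdot)-1\in Q^0$, and it returns the set $\{x\in X:w(x)<1\}$. If $v\in\cC_k$ and $\tau>0$ is small, then the pair $(\tau v,\,1+\tau v(0,\cdot))$ is feasible for it at order $O(k)$, by Lemma~\ref{lem:absorb} below, and returns the set of Lemma~\ref{lem:sound}.

\section{Polynomial approximation}

In this section we collect the two tools that turn analytic certificates into polynomial ones.

\paragraph{Notation} A polynomial depending on an integer $m\ge1$ is called \emph{tame} if its degree is $O(m^2)$ and its coefficients are bounded by $e^{O(m^2)}$. A sum of squares is tame if it consists of $e^{O(m^2)}$ squares of tame polynomials, and a representation is tame if all its multipliers are. A \emph{form} is a homogeneous polynomial.

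On a box $B=\prod_{i=1}^d[a_i,b_i]$, let $\Ch_\gamma$, $\gamma\in\mathbb N^d$, be the tensor Chebyshev polynomials scaled to $B$. For $u=\sum u_\gamma\Ch_\gamma$ put
\[
\|u\|_0:=\sum_\gamma|u_\gamma|,\qquad \|u\|_2:=\sum_\gamma(1+|\gamma|_\infty)^2|u_\gamma|.
\]
Both norms are submultiplicative and dominate the supremum norm on $B$, and neither increases when one variable is fixed in its interval. Also $\|\partial_iu\|_0\le C\|u\|_2$, because $\|\Ch_j'\|_0=j^2$ on $[-1,1]$. The norm of a form in further variables $y$, with coefficients that are functions on $B$, is the sum of the norms of these coefficients.

The first lemma absorbs small errors. It is a homogeneous version of a known device; see \cite{gribling} and \cite[Lemma~3.1]{zhao}.

\begin{lemma}\label{lem:absorb}
Let $\mathcal M\subset\R[x]$ be a finitely generated quadratic module containing all $(x_i-a_i)(b_i-x_i)$, and let $\mathcal M[y]\subset\R[x,y]$ have the same generators. Let $e$ be a form of degree $2D\ge0$ in $y$ whose coefficients are polynomials in $x$ of degree at most $\ell$. If $\|e\|_0\le\eta$, then
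\[
\eta|y|^{2D}+e\in\mathcal M[y]
\]
with order $O(1+\ell+D)$. The representation is tame if $\ell+D=O(m^2)$ and $\eta\le1$.
\end{lemma}
\begin{proof}
On $[-1,1]$, the polynomial $1-\Ch_j(x)^2$ is $1-x^2$ times a square. Together with
\[
1-p^2q^2=(1-p^2)+p^2(1-q^2),\qquad 2(1\pm p)=(1\pm p)^2+(1-p^2),
\]
this gives $1\pm\Ch_\gamma\in\mathcal M$. Writing $e=\sum e_\alpha y^\alpha$, we obtain $\|e_\alpha\|_0\pm e_\alpha\in\mathcal M$. Next, split $\alpha=\beta+\beta'$ with $|\beta|=|\beta'|=D$. Then
\[
2(|y|^{2D}\pm y^\alpha)=(y^\beta\pm y^{\beta'})^2+(|y|^{2D}-y^{2\beta})+(|y|^{2D}-y^{2\beta'})
\]
is a sum of squares by the multinomial theorem. It remains to sum over $\alpha$ the identity
\begin{equation}\label{pm}
pq+p'q'=\tfrac12(p+p')(q+q')+\tfrac12(p-p')(q-q')
\end{equation}
with $(p,p',q,q')=(\|e_\alpha\|_0,e_\alpha,|y|^{2D},y^\alpha)$, and to add $(\eta-\|e\|_0)|y|^{2D}$. The bounds on degrees and coefficients can be read off these formulas.
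\end{proof}

Given closed balls $Z\subset\operatorname{int}Z'$, there are smooth functions $\chi_\ell$, $\ell\ge1$, with values in $[0,1]$, equal to one on $Z$ and supported in $Z'$, such that
\begin{equation}\label{cutoff}
|\partial^\alpha\chi_\ell|\le(C\ell)^{|\alpha|}\qquad\text{for }|\alpha|\le\ell.
\end{equation}
These are the cutoffs of Ehrenpreis; see \cite[Theorem~1.4.2]{hormander}. We call $\chi_\ell$ the \emph{cutoff of order $\ell$} for $(Z,Z')$. The second lemma shows that these cutoffs preserve the exponential accuracy with which analytic functions are approximated.

\begin{lemma}\label{lem:approx}
Let $\psi$ be a real analytic map on an open subset of $\R^d$ such that $Y:=B\cap\psi^{-1}(Z')$ is compact, and let $W$ be a complex neighborhood of $Y$. There is a constant $C$ with the following property. Let $\ell\ge d+3$, and let $h$ be holomorphic on $W$ with $|h|\le M$. Then the function $u$ equal to $(\chi_\ell\circ\psi)h$ on $Y$ and to zero on $B\setminus Y$ is smooth, and its \emph{truncation} $\tilde u:=\sum_{|\gamma|_\infty\le C\ell}u_\gamma\Ch_\gamma$ satisfies
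\[
\|u-\tilde u\|_2\le CMe^{-\ell},\qquad \|\tilde u\|_2\le\|u\|_2\le CM\ell^{d+2}.
\]
\end{lemma}
\begin{proof}
In $B$, the function $u$ equals $(\chi_\ell\circ\psi)h$ near each point of $Y$ and vanishes near every other point, so it is smooth. Parametrize $B$ by $x_i(\theta)=\frac12(a_i+b_i)+\frac12(b_i-a_i)\cos\theta_i$. Then the $u_\gamma$ are the cosine coefficients of $u(x(\theta))$.

Fix a real $\theta^*$ with $x(\theta^*)\in Y$. The derivatives of $u(x(\theta))$ at $\theta^*$ up to order $\ell$ do not change if $\chi_\ell$ is replaced by its Taylor polynomial of degree $\ell$ at $\psi(x(\theta^*))$. By (\ref{cutoff}), this polynomial is bounded by $e^{C\ell|\zeta|}$ at complex displacement $\zeta$. The resulting function of $\theta$ is thus holomorphic and bounded by $Me^{C\ell}$ on a polydisc about $\theta^*$, whose radius is independent of $\theta^*$ and $\ell$. Cauchy's estimate gives $|\partial_{\theta_i}^\ell u(x(\theta))|\le M(C_1\ell)^\ell$ for all real $\theta$. Integrating by parts,
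\[
|u_\gamma|\le2^dM\min\{1,(C_1\ell/|\gamma|_\infty)^\ell\}.
\]
The indices with $|\gamma|_\infty>e^2C_1\ell$ therefore contribute to $\|u\|_2$ at most
\[
CM\sum_{j>e^2C_1\ell}j^{d+1}(C_1\ell/j)^\ell\le CM\ell^{d+3}e^{-2\ell}\le CMe^{-\ell},
\]
and the other indices contribute at most $CM\ell^{d+2}$.
\end{proof}

Consequently, replacing both factors in a product of two such functions by their truncations changes the product by at most $CM^2\ell^{d+2}e^{-\ell}$ in the norm $\|\cdot\|_2$.

\section{Local certificates}

In this section we construct analytic certificates near a given initial state. We begin with a model in which the state constraint, evaluated along a trajectory, is a monic polynomial in time. For $d\ge1$ and $c=(c_0,\dots,c_d)$ let
\[
P(t,c):=t^d+c_1t^{d-1}+\dots+c_d,\qquad \varrho(c):=\min\Big\{c_0,\min_{t\in[0,T]}|P(t,c)|\Big\}.
\]
The variable $c_0$ stands for the terminal constraint.

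\begin{lemma}\label{lem:model}
Fix $d$ and $R_1>0$. For every $m\ge1$ there is a tame polynomial $F(c)$ such that $F(c)\le-1$ whenever $|c|\le R_1$ and $\varrho(c)\ge e^{-m}$, and
\[
F=\sigma_0+\sigma_1\,t(T-t)+rP\ \text{ in }\R[t,c],\qquad F=\sigma_2-\sigma_3\,c_0\ \text{ in }\R[c],
\]
with a tame polynomial $r$ and tame sums of squares $\sigma_i$.
\end{lemma}
\begin{proof}
We first derive identities that do not depend on $m$, and then substitute Newman's functions into them.

\emph{Step 1: a fixed polynomial.} An open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities \cite[Theorem~2.7.2]{bcr}. Hence $\{\varrho>0\}=\{h>0\}$, where $h=\max_{i\le n_1}\min_{j\le n_2}h_{ij}$ and $h_{ij}\in\R[c]$. We scale so that $|h_{ij}|\le1$ for $|c|\le R_1$. Choose an integer $q_1$ with $n_12^{-q_1}\le1/4$, introduce new variables $u_{ij}$, and put
\[
y_{ij}:=\tfrac12(1+h_{ij}u_{ij}),\qquad Y:=\tfrac12-\sum_i\prod_jy_{ij}^{q_1}.
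\]
Let $\mathcal T_0\subset\R[c,u]$ be the preordering generated by all $u_{ij}$, $y_{ij}$ and $1-y_{ij}$. Telescoping each $1-\prod_jy_{ij}^{q_1}$ shows that $Y+n_1\in\mathcal T_0$. Suppose that the generators of $\mathcal T_0$ are nonnegative at a point with $\varrho(c)\le0$. Then for every $i$ some $h_{ij}$ is nonpositive, so the corresponding $y_{ij}$ is at most $1/2$. Therefore $Y\ge1/4$ at that point.

\emph{Step 2: denominators independent of time.} Let $\mathcal T\subset\R[t,c,u]$ be the preordering generated by $\mathcal T_0$ and $t(T-t)$. Stengle's Positivstellensatz \cite[Corollary~4.4.3]{bcr} states that a polynomial $Y$ that is positive on a basic closed semialgebraic set satisfies $pY=1+p'$, with $p,p'$ in the preordering of the defining polynomials. Since $P(t,c)=0$ with $t\in[0,T]$ implies $\varrho(c)\le0$, Step~1 gives $p,p'\in\mathcal T$ with $pY\equiv1+p'$ modulo $P$. For $0\le\vartheta\le1/n_1$ we get
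\[
(p+\vartheta)Y\equiv(1-\vartheta n_1)+p'+\vartheta(Y+n_1)\in\mathcal T,
\]
and so $(p+\vartheta)^2Y\in\mathcal T+(P)$.

As $P$ is monic in $t$, the ring $\R[t,c,u]/(P)$ is a free $\R[c,u]$-module of rank $d$. Let $\Delta_\vartheta\in\R[c,u]$ be the determinant of multiplication by $p+\vartheta$ on it. By the Cayley--Hamilton theorem, $\Delta_\vartheta$ is a multiple of $p+\vartheta$ modulo $P$. Hence $\Delta_\vartheta^2Y\in\mathcal T+(P)$. Moreover, $\Delta_\vartheta$ is monic of degree $d$ in $\vartheta$. Its divided difference at distinct points $\vartheta_0,\dots,\vartheta_d\in[0,1/n_1]$ therefore equals one, that is, $\sum_l\mu_l\Delta_{\vartheta_l}=1$ for real constants $\mu_l$. By the Cauchy--Schwarz inequality, the sum of squares $\omega_1:=|\mu|^2\sum_l\Delta_{\vartheta_l}^2\in\R[c,u]$ satisfies
\[
\omega_1\ge1\ \text{ everywhere},\qquad \omega_1Y\in\mathcal T+(P).
\]

Let $\mathcal T'\subset\R[c,u]$ be the preordering generated by $\mathcal T_0$ and $-c_0$. In the same way there is $\bar p\in\mathcal T'$ with $(\bar p+\vartheta)^2Y\in\mathcal T'$ for $0\le\vartheta\le1/n_1$. Then $\omega_2:=2n_1^2(\bar p^2+(\bar p+1/n_1)^2)\ge1$ and $\omega_2Y\in\mathcal T'$. We fix a representation of $\omega_1\omega_2Y$ in $\mathcal T+(P)$ and another in $\mathcal T'$.

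\emph{Step 3: substitution.} The {\L}ojasiewicz inequality for $\max(h,0)$ and $\max(\varrho,0)$ gives an integer $M=O(m)$ such that $h(c)\ge2^{-M}$ whenever $|c|\le R_1$ and $\varrho(c)\ge e^{-m}$. Fix an integer $q_2$ with $(1-9^{-q_2})^{n_2q_1}\ge3/4$, and let
\[
A(s):=\prod_{l=0}^M(1+2^ls)^{q_2},\quad E(s):=A(s)^2+A(-s)^2,\quad E_1(s):=\frac{A(s)^2-A(-s)^2}{s}.
\]
These polynomials are tame. Both $E$ and $E_1$ are even with nonnegative coefficients, so they are tame sums of squares, and $E\ge2$. Substitute $u_{ij}=E_1(h_{ij})/E(h_{ij})$. With $s=h_{ij}$, the generators of $\mathcal T_0$ become
\[
u_{ij}=\frac{E_1(s)E(s)}{E(s)^2},\qquad y_{ij}=\frac{A(s)^2E(s)}{E(s)^2},\qquad 1-y_{ij}=\frac{A(-s)^2E(s)}{E(s)^2},
\]
and all three numerators are tame sums of squares. Put
\[
F:=4\,\omega_1\omega_2Y\prod_{i,j}E(h_{ij})^{2q_3},
\]
where $q_3$ is large enough to clear the denominators in the two representations of Step~2. Since those representations and $q_3$ are independent of $m$, we obtain the two required identities with tame multipliers.

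Finally, let $|c|\le R_1$ and $\varrho(c)\ge e^{-m}$. For some $i$, all the values $s=h_{ij}(c)$ lie in $[2^{-M},1]$. For each of them some $2^ls$ lies in $[1,2]$, so $|A(-s)|\le3^{-q_2}A(s)$ and $y_{ij}\ge1-9^{-q_2}$. All the other $y_{ij}$ are nonnegative. Hence $Y\le-1/4$ and $F\le-1$.
\end{proof}

We now return to system (\ref{sys}). The function $t\mapsto g_X(\varphi(t,z))$ may vanish identically for some $z$, so we embed it in a family where this cannot happen. As in the study of semialgebraic invariants \cite{liu}, Hilbert's basis theorem gives an integer $J$ such that $\cL^{J+1}g_X$ lies in the ideal of $\R[t,x]$ generated by the entries of
\[
a:=(g_X,\cL g_X,\dots,\cL^Jg_X).
\]
Thus $\cL a=Ha$ for a polynomial companion matrix $H(t,x)$. For $z\in\Omega$ let $\Psi(t,z)$ be the fundamental matrix of $\dot y=H(t,\varphi(t,z))y$, $y=(y_0,\dots,y_J)$, equal to the identity at $t=0$. It is analytic and invertible. Define
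\[
\Gamma(t,z,b):=(\Psi(t,z)b)_0,\qquad G_T(z):=g_T(\varphi(T,z)).
\]
Then $\Gamma$ is linear in $b\in\R^{J+1}$, and
\begin{equation}\label{gamma}
\Gamma(t,z,a(0,z))=g_X(\varphi(t,z)),\qquad \partial_t^j\Gamma(0,z,b)=b_j\quad(0\le j\le J).
\end{equation}
In particular, $\Gamma(\cdot,z,b)$ does not vanish identically if $b\ne0$. From now on $\eps\in(0,1/2]$ and $m:=\lceil\log(1/\eps)\rceil$.

\begin{lemma}\label{lem:local}
For every $z^*\in K$ there are complex neighborhoods $W$ of $z^*$ and $W'$ of $[0,T]$ with the following property. For every $\eps$ there are $D=O(m^2)$ and a form $F(z,b)$ of degree $2D$ in $b$ such that
\begin{gather}
F(z,a(0,z))\le-|a(0,z)|^{2D}\qquad\forall\,z\in W\cap X_0^\eps,\label{neg}\\
F=\sigma_0+\sigma_1\,t(T-t)+r\Gamma,\qquad F=\sigma_2-\sigma_3G_T.\label{ids}
\end{gather}
Here $r$ is a form of degree $2D-1$, and each $\sigma_i$ is a sum of $e^{O(m^2)}$ squares of forms of degree $D$. The coefficients of all these forms are holomorphic in $(t,z)\in W'\times W$, real at real points and bounded by $e^{O(m^2)}$. Those in the second identity do not depend on $t$.
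\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the model.} Let $|b^*|=1$. The function $\Gamma(\cdot,z^*,b^*)$ has finitely many zeros in $[0,T]$. Apply the Weierstrass preparation theorem at each of them, and multiply together the resulting monic polynomials and the factor $t+1$, which ensures $d\ge1$. This gives
\[
P(t,c(z,b))=U(t,z,b)\,\Gamma(t,z,b)
\]
on a complex neighborhood of $[0,T]\times\{(z^*,b^*)\}$. Here $c_1,\dots,c_d$ and $U$ are holomorphic and real at real points, and $U$ has no zeros. We set $c_0:=G_T$.

By compactness there are $W$, $W'$ and finitely many pairs of closed balls $Z_\nu\subset\operatorname{int}Z_\nu'$ in $\R^{J+1}$ such that the $Z_\nu$ cover the unit sphere, and such that a factorization of this kind, with bounded $c^\nu$, $U_\nu$ and $1/U_\nu$, holds for $(t,z)\in W'\times W$ and $b$ in a complex neighborhood of $Z_\nu'$. None of this depends on $\eps$.

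Call $(z,b)$ \emph{good} if $z\in W\cap X_0^\eps$ and $b=\pm a(0,z)/|a(0,z)|$. By (\ref{gamma}), a good pair has $|\Gamma(t,z,b)|\ge\kappa\eps^{n_X}$ on $[0,T]$. If also $b\in Z_\nu'$, then $\varrho(c^\nu(z,b))\ge e^{-Cm}$, with $C$ an integer. Let $F_\nu$ be given by Lemma~\ref{lem:model} with $Cm$ in place of $m$, let $\chi^\nu$ be the cutoff of order $\ell$ for $(Z_\nu,Z_\nu')$, and put
\[
F^{(1)}(z,b):=\sum_\nu\chi^\nu(b)^2F_\nu(c^\nu(z,b)),\qquad b\in B:=[-1,1]^{J+1}.
\]
At a good pair all terms are nonpositive and some $\chi^\nu$ equals one, so $F^{(1)}\le-1$. Moreover, $F^{(1)}$ satisfies identities of the shape (\ref{ids}), in which each $\sigma_i$ is a sum of $e^{O(m^2)}$ terms $(\chi^\nu h)^2$ and $r$ is a sum over $\nu$ of terms $\chi^\nu\cdot(\chi^\nu h)$. The functions $h$ are holomorphic, bounded by $e^{O(m^2)}$ and independent of $\ell$.

\emph{Step 2: polynomials in $b$.} For each $(t,z)\in W'\times W$ apply Lemma~\ref{lem:approx} in the variable $b$, with $\psi$ the identity, and replace every factor $\chi^\nu$ and $\chi^\nu h$ by its truncation. Denote the results by $\tilde\sigma_i$ and $\tilde r$. Chebyshev coefficients are integrals over $B$, so they are holomorphic in $(t,z)$ and real at real points. Define
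\[
F^{(2)}:=\tfrac12+\tilde\sigma_2-\tilde\sigma_3G_T,\qquad
e:=F^{(2)}-\tfrac12-\tilde\sigma_0-\tilde\sigma_1t(T-t)-\tilde r\Gamma .
\]
Both $\|F^{(2)}-\frac12-F^{(1)}\|_0$ and $\|e\|_0$ are at most $\ell^C\exp(Cm^2-\ell)$, uniformly on $W'\times W$. Write $e=\sum e_\gamma(t,z)\Ch_\gamma(b)$, a sum of $n_e=O(\ell^{J+1})$ terms, and let $\eta:=1/(2n_e)$. Taking for $\ell$ a large constant multiple of $m^2$, we obtain $F^{(2)}\le-1/4$ at good pairs and $|e_\gamma|\le\eta/2$ on $W'\times W$. By (\ref{pm}),
\[
\tfrac12+e=\sum_\gamma(\eta+e_\gamma\Ch_\gamma)=\tfrac12\sum_\gamma\sum_\pm(\eta\pm e_\gamma)(1\pm\Ch_\gamma).
\]
The functions $\eta\pm e_\gamma$ have bounded holomorphic square roots that are real at real points. On the unit sphere, $1\pm\Ch_\gamma$ equals a tame sum of squares, by Lemma~\ref{lem:absorb} for the module generated by $\pm(1-|b|^2)$. Adding $\frac12+e$ to $\tilde\sigma_0$, we see that $4F^{(2)}$ satisfies both identities (\ref{ids}) on the sphere. All polynomials in $b$ that occur have degree $O(m^2)$ and coefficients bounded by $e^{O(m^2)}$.

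\emph{Step 3: homogenization.} Take the even part in $b$ of both identities. Since the set of good pairs is symmetric in $b$, the even part of $4F^{(2)}$ is at most $-1$ on it. The even part of a square $q^2$ is $q_{\rm even}^2+q_{\rm odd}^2$, which on the sphere equals $q_{\rm even}^2+\sum_j(b_jq_{\rm odd})^2$. The even part of $\tilde r\Gamma$ is $\tilde r_{\rm odd}\Gamma$. Now all squared polynomials are even. Choose an even $D=O(m^2)$ exceeding all degrees, and multiply each monomial by a power of $|b|^2$ to obtain forms of degrees $2D$, $2D-1$ and $D$, as in the statement. The coefficients remain bounded by $e^{O(m^2)}$. Forms of the same degree that agree on the sphere are equal, so (\ref{ids}) holds, and (\ref{neg}) follows by homogeneity.
\end{proof}

\section{LMI relaxations}

In this section we glue the local certificates into an element of $\cC_k$, derive the rate of convergence, and bound the cost of computation. The following degree bound is the key result.

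\begin{theorem}\label{thm:degree}
There is a constant $C_0$ such that for all $\eps\in(0,1/2]$ and $k\ge C_0\log^2(1/\eps)$ there exists $v\in\cC_k$ with $v(0,\cdot)\le-1$ on $X_0^\eps$. The coefficients and Gram matrices in (\ref{cone}) can be chosen bounded by $\exp(O(\log^3(1/\eps)))$.
\end{theorem}
\begin{proof}
\emph{Step 1: a first integral.} Cover $K$ by finitely many closed balls $Z_\nu\subset\operatorname{int}Z_\nu'$, where each closed ball $Z_\nu'$ lies in $\Omega$ and in one of the neighborhoods $W$ of Lemma~\ref{lem:local}. Let $F_\nu$ be the corresponding forms. After multiplication by powers of $|b|^2$ they have a common degree $2D=O(m^2)$. Let $\chi^\nu$ be the cutoff for $(Z_\nu,Z_\nu')$ of a new order $\ell$, to be chosen at the end.

Let $B:=[0,T]\times[-R,R]^n$, and let $\psi(t,x)$ be the value at time zero of the solution through $(t,x)$. This map is analytic on the open set where it is defined. The set
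\[
Y_\nu:=B\cap\psi^{-1}(Z_\nu')=B\cap\{(t,\varphi(t,z)):t\in[0,T],\ z\in Z_\nu'\}
\]
is compact. For $(t,x)\in B$ and $y\in\R^{J+1}$ put
\[
V(t,x,y):=\sum_\nu\chi^\nu(z)^2F_\nu(z,b),\qquad z=\psi(t,x),\quad b=\Psi(t,z)^{-1}y,
\]
where the $\nu$-th term is zero for $(t,x)\notin Y_\nu$. Both $z$ and $b$ are constant along solutions of $\dot x=f$, $\dot y=Hy$. Also $\Gamma(t,z,b)=y_0$, and $G_T(z)=g_T(x)$ at $t=T$. With $\hat\cL:=\cL+(Hy)\cdot\nabla_y$, the identities (\ref{ids}) thus give
\begin{equation}\label{exact}
\hat\cL V=0,\qquad V=\sigma_0+\sigma_1t(T-t)+ry_0,\qquad (V-\sigma_2+\sigma_3g_T)|_{t=T}=0.
\end{equation}
Each $\sigma_i$ is now a sum of $e^{O(m^2)}$ terms $((\chi^\nu\circ\psi)h)^2$, while $V$ and $r$ are sums over $\nu$ of terms $(\chi^\nu\circ\psi)\cdot((\chi^\nu\circ\psi)h)$. The $h$ are forms in $y$ that do not depend on $\ell$. Their coefficients are holomorphic on a fixed complex neighborhood of $Y_\nu$ and, since $D=O(m^2)$, are bounded there by $e^{O(m^2)}$. At $t=0$ we have $z=x$ and $b=y$, so (\ref{neg}) gives
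\begin{equation}\label{Vneg}
V(0,x,a(0,x))\le-|a(0,x)|^{2D}\qquad\forall\,x\in X_0^\eps.
\end{equation}

\emph{Step 2: truncation.} Apply Lemma~\ref{lem:approx} on $B$ to each $\chi^\nu\circ\psi$ and to each coefficient of each $(\chi^\nu\circ\psi)h$. This yields polynomials $\tilde V,\tilde r$ and sums of squares $\tilde\sigma_i$ of degree $O(\ell)$ in $(t,x)$. The residuals
\begin{gather*}
e_1:=-\hat\cL\tilde V,\qquad e_2:=\tilde V-\tilde\sigma_0-\tilde\sigma_1t(T-t)-\tilde ry_0,\\
e_3:=(\tilde V-\tilde\sigma_2+\tilde\sigma_3g_T)|_{t=T}
\end{gather*}
are forms of degree $2D$ in $y$. By (\ref{exact}), Lemma~\ref{lem:approx} and the inequality $\|\hat\cL(V-\tilde V)\|_0\le CD\|V-\tilde V\|_2$, we have
\begin{equation}\label{eta}
\max\{\|e_1\|_0,\|e_2\|_0,\|e_3\|_0,\|V-\tilde V\|_0\}\le\eta:=\ell^C\exp(Cm^2-\ell).
\end{equation}
By Lemma~\ref{lem:absorb}, $\eta|y|^{2D}+e_i$ belongs to $Q[y]$ for $i=1,2$ and to $Q^0[y]$ for $i=3$.

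\emph{Step 3: correction.} Lemma~\ref{lem:absorb} also gives a constant $\Lambda>0$ with $\Lambda|y|^2-y^\top Hy\in Q[y]$. Let $q$ be the least even integer with $q\ge(1+T)(2D\Lambda+1)$, and put
\[
\theta(t):=(1+T-t)^q,\qquad V_1:=\theta(t)|y|^{2D}.
\]
The univariate polynomials $\theta-1$ and $-\theta'-2D\Lambda\theta-1$ are nonnegative on $[0,T]$. By the Markov--Luk\'acs theorem each has the form $p_0^2+p_1^2\,t(T-t)$ with $\deg p_i\le q/2$. The $p_i$ are bounded by $e^{O(m^2)}$ on $[T/4,3T/4]$, hence tame. It follows that $V_1-|y|^{2D}$ and
\[
-\hat\cL V_1-|y|^{2D}=(-\theta'-2D\Lambda\theta-1)|y|^{2D}+2D\theta|y|^{2D-2}(\Lambda|y|^2-y^\top Hy)
\]
have tame representations in $Q[y]$. Since also $V_1|_{t=T}=|y|^{2D}$, the polynomial $\hat v:=\tilde V+\eta V_1$ satisfies
\begin{equation}\label{lifted}
-\hat\cL\hat v\in Q[y],\qquad \hat v\in Q[y]+y_0\R[t,x,y],\qquad \hat v|_{t=T}\in Q^T[y].
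\end{equation}
The number $\theta(0)=e^{O(m^2)}$ does not depend on $\ell$. We can therefore take for $\ell$ a constant multiple of $m^2$ so large that $\eta(1+\theta(0))\le1/2$. Then all representations in (\ref{lifted}) are tame.

Finally, let $v(t,x):=\hat v(t,x,a(t,x))$. Since $\cL a=Ha$ and the first entry of $a$ is $g_X$, substituting $y=a$ in (\ref{lifted}) gives (\ref{cone}) with tame representations. Thus $v\in\cC_k$ for all $k\ge Cm^2$. For $x\in X_0^\eps$ we have $|a(0,x)|\ge g_X(x)\ge\eps^{n_X}$, and (\ref{Vneg}) and (\ref{eta}) give
\[
v(0,x)\le(-1+\eta+\eta\theta(0))\,|a(0,x)|^{2D}\le-\tfrac12\eps^{2Dn_X}.
\]
Multiplying $v$ by $2\eps^{-2Dn_X}=e^{O(m^3)}$ completes the proof.
\end{proof}

Theorem~\ref{thm:degree} leads to the convex feasibility problem
\begin{equation}\label{lmi}
\text{find }v\in\cC_k\quad\text{such that}\quad v(0,x)\le-1\quad\forall\,x\in S,
\end{equation}
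where $S$ is any set with
\begin{equation}\label{samples}
X_0^{2\eps}\cap\eps\Z^n\subset S\subset X_0^\eps.
\end{equation}
A finite such $S$ is obtained by simulating the system from the grid points. Problem (\ref{lmi}) is then a single semidefinite program, made of the LMI blocks (\ref{cone}) and $O(\eps^{-n})$ scalar inequalities. We can now state the main convergence result.

\begin{theorem}\label{thm:rate}
Let $k\ge C_0$ and $\eps=\exp(-\sqrt{k/C_0})$, and let $S$ satisfy (\ref{samples}). Then problem (\ref{lmi}) is feasible. For every solution $v$, the set $X_{0k}:=\{x\in X:v(0,x)<0\}$ satisfies
\[
X_{0k}\subset X_0\qquad\text{and}\qquad\lambda(X_0\setminus X_{0k})\le Ce^{-\kappa\sqrt k}.
\]
If $S\supset X_0^{2\eps}$, then $X_{0k}$ contains every point of $X_0$ at distance more than $Ce^{-\kappa\sqrt k}$ from $\partial X_0$.
\end{theorem}
\begin{proof}
Feasibility, the inclusion and the last claim follow from Theorem~\ref{thm:degree}, Lemma~\ref{lem:sound} and Lemma~\ref{lem:layer}, respectively.

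For the volume bound, let $x'\in\eps\Z^n$ be obtained by rounding down the coordinates of $x$. By Lemma~\ref{lem:layer}, we have $x'\in X_0^{2\eps}$, and hence $v(0,x')<0$, for all $x\in X_0$ outside a set of volume $C\eps^\kappa$. Suppose that such an $x$ has $v(0,x)\ge0$, and round its coordinates one at a time. At some step $i$ the value of $v(0,\cdot)$ passes from nonnegative to negative. Then $x_i$ is within $\eps$ of a root of a nonzero univariate polynomial of degree at most $2k$, which is determined by $i$ and the other coordinates of $x$. By Fubini's theorem these points $x$ have volume at most $4nk\eps(2R)^{n-1}$. Therefore
\begin{equation}\label{apost}
\lambda(X_0\setminus X_{0k})\le C(\eps^\kappa+k\eps),
\end{equation}
which proves the bound.
\end{proof}

The constant $C_0$ need not be known. Since (\ref{apost}) holds whenever (\ref{lmi}) is feasible, one obtains the same rate by trying $\eps=2^{-j}$ for $1\le j\le\sqrt k$ and keeping the smallest feasible value.

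The grid has $e^{O(\sqrt k)}$ points. The last result of this section shows that it need not be enumerated.

\begin{theorem}\label{thm:time}
Fix a system with rational data. There is an algorithm that, given $\eps=2^{-j}$, runs in time polynomial in $\log(1/\eps)$ and returns a rational polynomial $v\in\cC_k$, $k=O(\log^2(1/\eps))$, with
\[
X_0^\eps\subset\{x\in X:v(0,x)<0\}\subset X_0.
\]
\end{theorem}
\begin{proof}
Cover $K$ by finitely many closed rational boxes contained in $\Omega$. These boxes and the constants below are built into the algorithm. On each box, the functions $g_i(\varphi(t,z))$, $t\in[0,T]$, and $G_T(z)$ are analytic. Rounded Chebyshev interpolants of degree $O(m)$ therefore approximate them within $\eps/4$. The $m^{O(1)}$ function values needed are computed to $O(m)$ bits in polynomial time by the Taylor method of order $O(m)$ with a fixed step size. Let $S$ be the union, over the boxes, of the sets where the margin computed from the interpolants is at least $3\eps/4$. Then $X_0^\eps\subset S\subset X_0^{\eps/2}$.

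For first-order formulas over the reals in a fixed number of variables, deciding satisfiability and approximating a satisfying point take time polynomial in the degrees, the bit size and the number of digits required \cite[Chapters~13 and~14]{bpr}. So for a rational $v$ we can decide in polynomial time whether $v(0,\cdot)\le-1$ on $S$, and approximate a violating point if there is one.

Take $k'=O(m^2)$ from Theorem~\ref{thm:degree} for $\eps/2$. The unknowns are the $m^{O(1)}$ coefficients and Gram matrix entries in the three identities (\ref{cone}) at order $k'$. Put $\eta:=1/(2T+2)$. We \emph{accept} a vector of unknowns if
\begin{itemize}
\item[(a)] its entries are bounded by $2^{Cm^3}$ and its Gram matrices are positive semidefinite;
\item[(b)] each of the three identities holds up to a residual $e$ with $\|e\|_0\le\eta$;
\item[(c)] $v(0,\cdot)\le-1$ on $S$.
\end{itemize}
Multiply the solution from Theorem~\ref{thm:degree} by four, and add a small multiple of the identity to its Gram matrices. The result is the center of a ball $\mathcal B$ of radius $e^{-O(m^2)}$ whose points satisfy (a), (b) and $v(0,\cdot)\le-3$ on $S$.

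A rational vector that violates (a) or (b) is separated from $\mathcal B$ by a rational hyperplane, found by linear algebra. If it satisfies (a) and violates (c), compute a rational point $x'$ within $2^{-C'm^3}$ of a violating point. For large $C'$, the bound in (a) ensures that this vector has $v(0,x')>-2$, whereas all points of $\mathcal B$ have $v(0,x')\le-2$. Thus in polynomial time we either accept a rational vector or separate it from $\mathcal B$. The ellipsoid method \cite[Section~3.2]{gls} then finds an accepted vector in time polynomial in the dimension and in the logarithms of the outer radius and the inverse inner radius, hence polynomial in $m$.

We return $v+\eta(1+T-t)$, which is at most $-1/2$ on $\{0\}\times S$. The added term contributes $\eta$, $\eta+\eta(T-t)$ and $\eta$ to the three identities. Since $T(T-t)=(T-t)^2+t(T-t)\in Q$, Lemma~\ref{lem:absorb} shows that the returned polynomial lies in $\cC_k$ with $k=O(k')$.
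\end{proof}

By Lemma~\ref{lem:layer}, a certified inner approximation with volume error $\delta$ can thus be computed in time polynomial in $\log(1/\delta)$.

\section{A quadratic example}

In this section we show that the exponent $1/2$ in Theorem~\ref{thm:rate} cannot be increased. Let $s\ge1$ and $n=s+2$. Consider the system
\begin{equation}\label{example}
\dot x_i=-x_i^2\quad(i=1,\dots,s),\qquad \dot y_l=-(\alpha_l\cdot x)\,y_l\quad(l=1,2),
\end{equation}
with $T=1$ and $X=X_T=(-1,1)^s\times(1,3)^2$. This box is described by the polynomials $1-x_i^2$ and $(y_l-1)(3-y_l)$, with $g_T=1$, and it satisfies our standing assumption. We choose $\alpha_1,\alpha_2\in(0,1)^s$ so that for every $\eta>2/s$ there is $\kappa>0$ with
\begin{equation}\label{dioph}
\dist(j_1\alpha_1+j_2\alpha_2,\Z^s)\ge\kappa|j|^{-\eta}\qquad\forall\,j\in\Z^2\setminus\{0\}.
\end{equation}
Almost every pair has this property. Indeed, for a uniformly random pair and $j\ne0$, the vector $j_1\alpha_1+j_2\alpha_2$ is uniform modulo $\Z^s$. Since $\sum_{j\neq0}|j|^{-\eta s}<\infty$, the Borel--Cantelli lemma applies.

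Let $\Theta:=[\frac1{4s},\frac1{2s}]^s$. For $\theta\in\Theta$ and $\xi\in\R^2$ close to zero, let $\Phi(\theta,\xi)\in X$ be the point with coordinates
\[
x_i=e^{\theta_i}-1,\qquad y_l=(1+\xi_l)e^{\alpha_l\cdot\theta}.
\]
The map $\Phi$ is injective, with Jacobian at least one. The trajectory from this point has $x_i(t)=x_i/(1+tx_i)\in(0,1)$, and $y_l(t)$ decreases to $y_l(1)=1+\xi_l$. Hence
\begin{equation}\label{corner}
\Phi(\theta,\xi)\in X_0\quad\Longleftrightarrow\quad\xi_1>0\ \text{ and }\ \xi_2>0.
\end{equation}
So the ROA has a corner along a transcendental manifold. We will see that a polynomial which resolves this corner must be very small on a nearby manifold of the same kind. The next lemma limits how small it can be. It is in the spirit of the estimates of Coman and Poletsky \cite{coman} for exponential curves.

\begin{lemma}\label{lem:exp}
Fix $\eta'>\eta>0$ and $\kappa>0$, and let $k$ be large. Let $E(\theta)=\sum_\nu c_\nu e^{\nu\cdot\theta}$ have at most $(k+1)^n$ frequencies $\nu\in[0,k]^s$, at mutual distances at least $\kappa k^{-\eta}$. Then for every measurable $\Theta'\subset\Theta$ with at least half the volume of $\Theta$,
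\[
\sup_{\Theta'}|E|\ge\exp(-k^{1+\eta'})\max_\nu|c_\nu|.
\]
\end{lemma}
\begin{proof}
Normalize so that $\max|c_\nu|=|c_\mu|=1$. Choose $\eta<\eta_1<\eta_2<\eta'$ and put $r:=k^{\eta_2}$. Let $\zeta\in\R^s$ have independent centered Gaussian entries of variance $k^{2\eta_1}$. Then
\[
\mathbb E\big[E(i\zeta)e^{-i\mu\cdot\zeta}\big]=\sum_\nu c_\nu\exp\big(-\tfrac12k^{2\eta_1}|\nu-\mu|^2\big)=c_\mu+o(1).
\]
Since $|E(i\zeta)|\le(k+1)^n$, the event $|\zeta|>r$ contributes $o(1)$. Hence $|E(i\zeta)|\ge1/2$ for some $\zeta$ with $|\zeta|\le r$.

The inequality of Brudnyi and Ganzburg \cite{bg} gives $\sup_\Theta|q|\le(8s)^N\sup_{\Theta'}|q|$ for polynomials $q$ of degree at most $N$. Expanding $q$ in the Chebyshev polynomials of $\Theta$, we deduce that $|q(i\zeta)|\le(C_1r)^N\sup_{\Theta'}|q|$, where $C_1\ge s$ depends only on $s$. Let $N:=\lceil2eC_1kr\rceil$, and let $q$ be the Taylor polynomial of $E$ of degree $N$ at zero. For $|w|\le N/2$, the Taylor remainder of $e^w$ is at most $(e|w|/N)^N$. Therefore $|E-q|$ is at most $(k+1)^n2^{-N}$ at $i\zeta$, and at most $(k+1)^n(2C_1r)^{-N}$ on $\Theta$. It follows that
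\[
\tfrac12\le2(k+1)^n2^{-N}+(C_1r)^N\sup_{\Theta'}|E|.
\]
The first term on the right tends to zero, and $N\log(C_1r)=o(k^{1+\eta'})$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X_0$ be the ROA of system (\ref{example}), and let $\beta>\frac12+\frac1{n-2}$. For all large $k$ and every polynomial $w$ of degree at most $2k$, the symmetric difference of $X_0$ and $X\cap\{w<1\}$ has volume at least $\exp(-k^\beta)$.
\end{theorem}
\begin{proof}
Since $\beta$ ranges over an open interval, it suffices to treat degree at most $k$. Choose $\eta'>\eta>2/s$ with $(1+\eta')/2<\beta$. Put $p:=1-w$, and let $\delta$ be the volume in question. We show that if $M$ is a large odd integer and $\delta\le M^{-7}$, then
\begin{equation}\label{goal}
\log^2M\le Ck^{1+\eta'}.
\end{equation}
The theorem follows by taking for $M$ the least odd integer that violates (\ref{goal}).

As $\delta<\lambda(X_0)$, the polynomial $p$ is not zero. Expand it in the monomials $(1+x)^\gamma y^j$, and multiply it by a positive constant so that its coefficients satisfy $\max|p_{\gamma j}|=1$. Then
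\[
F(\theta,\xi):=p(\Phi(\theta,\xi))=\sum_{\gamma,j}p_{\gamma j}(1+\xi_1)^{j_1}(1+\xi_2)^{j_2}e^{(\gamma+j_1\alpha_1+j_2\alpha_2)\cdot\theta}.
\]
For $\theta\in\Theta$ this is a polynomial in $\xi$, and the absolute values of its coefficients sum to at most $C^k$.

Let $\mathcal G:=\{\pm1,\pm3,\dots,\pm M\}^2$. For $u\in\mathcal G$ let $\sigma(u):=1$ if $u_1,u_2>0$, and $\sigma(u):=-1$ otherwise. Sherstov \cite[Theorem~1.10]{sherstov} proved that a polynomial representing in sign the conjunction of two majority functions, on $M$ bits each, has degree at least a constant times $\log M$. Substituting the two sums of bits for $u$, we see that no polynomial $q(u)$ of degree at most $d:=\lfloor\kappa\log M\rfloor$ has $\sigma q>0$ on $\mathcal G$. By Gordan's theorem \cite[Theorem~2.2]{sherstov} there is a probability vector $\pi$ on $\mathcal G$ with
\begin{equation}\label{gordan}
\sum_u\pi_u\sigma(u)q(u)=0\qquad\text{whenever }\deg q\le d.
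\end{equation}

For $\omega\in[-\frac12,\frac12]^2$ put $\xi_u:=M^{-2}(u+\omega)$, so that $|\xi_u|_\infty\le2/M$. For each $u$, the pairs $(\theta,\omega)$ for which $\Phi(\theta,\xi_u)$ lies in the symmetric difference have measure at most $M^4\delta$. The union over $u$ has measure at most $(M+1)^2M^4\delta\le4/M$. So we can fix $\omega$, and a set $\Theta'\subset\Theta$ with at least half the volume of $\Theta$, such that none of the points $\Phi(\theta,\xi_u)$ with $\theta\in\Theta'$ lies in the symmetric difference. By (\ref{corner}), we then have $\sigma(u)F(\theta,\xi_u)=|F(\theta,\xi_u)|$. Since (\ref{gordan}) annihilates the terms of $F$ of degree at most $d$ in $\xi$,
\[
\sum_u\pi_u|F(\theta,\xi_u)|\le C^k(2/M)^{d+1}\qquad\forall\,\theta\in\Theta'.
\]
Choose $u$ with $\pi_u\ge(M+1)^{-2}$, and let $E:=F(\cdot,\xi_u)$. Then
\[
\sup_{\Theta'}|E|\le C^k(M+1)^2(2/M)^{d+1}\le C^k\exp(-\kappa\log^2M).
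\]
On the other hand, the frequencies $\gamma+j_1\alpha_1+j_2\alpha_2$ of $E$ lie in $[0,k]^s$, and by (\ref{dioph}) they are at mutual distances at least $\kappa k^{-\eta}$. The largest coefficient of $E$ is at least $2^{-k}$ in absolute value. Lemma~\ref{lem:exp} gives $\sup_{\Theta'}|E|\ge2^{-k}\exp(-k^{1+\eta'})$. Comparing the two bounds yields (\ref{goal}).
\end{proof}

As $n$ can be taken arbitrarily large, no exponent greater than $1/2$ holds for all polynomial systems.

\section{Conclusion}

We have strengthened the set-wise convergence theorem of \cite{khj} to the rate $e^{-\kappa\sqrt k}$, for the same systems and the same certificates, by changing the rule that selects the certificate. The exponent $1/2$ is the best one valid in all dimensions, even for polynomial sublevel sets that carry no certificate.

The results are asymptotic. The constants depend on {\L}ojasiewicz exponents and Positivstellensatz identities that we have not estimated, and the exponent of the running time in Theorem~\ref{thm:time} grows with the state dimension. The certificates constructed here have large coefficients, so an implementation would probably need extended precision.

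Two questions remain open. In a fixed dimension $n\ge3$, the best exponent is only known to lie between $\frac12$ and $\frac12+\frac1{n-2}$. Also, our selection rule uses computed trajectories, and we do not know whether the same rate is attained by a single LMI problem of polynomial size written directly from $f$, $g_i$ and $g_T$.

\end{document}
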